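# Interaction Enables Locally Private Clustering of Arbitrary Graphs at Polylogarithmic Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering a network without collecting its edges is a basic task in private learning. Under local edge differential privacy, existing methods for general well-clustered graphs need degrees of order $\sqrt n$ at a constant privacy budget. In this paper, we show that polylogarithmic degrees suffice. We present a polynomial-time, purely $\varepsilon$-private local protocol that, for every graph $G$, outputs a weighted graph $H$ with
$$(1-\gamma)L_G-\alpha I\preceq L_H\preceq(1+\gamma)L_G+\alpha I,\qquad \alpha=\operatorname{poly}(\log n,1/\gamma)/\varepsilon .$$
Spectral and cut-based clustering can then be run on $H$. In particular, all cuts are preserved up to a factor $1\pm\gamma$ and a nearly linear additive error. The best previous polynomial-time bound known to us is $n^{5/4+o(1)}$, and it uses a trusted curator. We also show that $\alpha$ is optimal up to logarithmic factors for constant $\gamma$, and that one-round protocols need $\alpha=\Omega(\sqrt n)$.

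## 1 Introduction

Social, financial and communication networks contain group structure that is useful for learning, while their individual links are sensitive. Differential privacy [6] gives a formal way to protect such links. In its local version for graphs [5, 7], each vertex keeps its own adjacency list and publishes only randomized messages, so no trusted curator is needed.

The standard local method perturbs every entry of the adjacency matrix and clusters the result [13]. The perturbation has operator norm about $\sqrt n$, which overwhelms a sparse graph. Suppakitpaisarn and Mukherjee [19] instead run power iteration interactively, with each vertex reporting a noisy sum over its neighbors. Their guarantee covers well-clustered graphs, but still requires minimum degree $\tilde\Omega(\sqrt n)$.

General graphs pose two difficulties for power iteration. The noise must scale with the largest coordinate of the iterate, so one localized eigenvector can hide the others. A graph may also have polynomially many relevant eigenvectors, too many to extract one at a time. This leaves two questions: 1) *Can general graphs be clustered under local privacy when their degrees are far below $\sqrt n$?* 2) *How much of the cut and spectral structure can be learned, and is interaction necessary to learn it?*

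We answer both by learning the whole Laplacian. Our contributions are as follows.

1) For every graph, we obtain a spectral approximation with polylogarithmic additive error from polylogarithmically many noisy matrix–vector products. The main tool is a power iteration on a shrinking vertex set. It certifies a public hypothesis on the vertices that remain, and exhibits a prediction error at each vertex that leaves.

2) We deduce guarantees for conductance and spectral clustering at polylogarithmic degree. We also answer the question of Eliáš et al. [8] on releasing all cuts in polynomial time with a $1\pm\gamma$ factor and nearly linear additive error, and we do so in the local model.

3) We prove that one round cannot improve on additive spectral error $\sqrt n$, so interaction reduces this error exponentially.

## 2 Related Work

**Locally Private Graph Analysis.** We use the model of Dhulipala et al. [5] and Eden et al. [7]. Hehir et al. [13] analyze randomized response for block models. The interactive algorithm of [19] is the closest work on clustering. Chen and Peng [4] recently separated interactive from one-round protocols for subgraph counting.

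**Private Release of Cuts.** Table 1 lists the main bounds. Without a multiplicative factor, error of order $n^{3/2}$ is unavoidable on dense graphs [8]. With such a factor, Eliáš et al. observed that the exponential mechanism has error $O(n\log n)$ and asked for an efficient algorithm. Aamand et al. [1] reached $n^{5/4+o(1)}$ through private expander decomposition.

*Table 1: Error on the cut of $X$, simultaneously for all $X\subseteq V$, in an unweighted graph with $m$ edges. Privacy parameters and $\gamma$ are treated as constants. The method marked \* takes exponential time.*

| Algorithm | Privacy | Factor | Additive error |
|---|---|---|---|
| Randomized response [9] | local, pure | $1$ | $O(n^{3/2})$ |
| Random projection [3] | central, approximate | $1\pm\gamma$ | $\tilde O(\sqrt n\,\lvert X\rvert)$ |
| Mirror descent [8] | central, approximate | $1$ | $\tilde O(\sqrt{mn})$ |
| \*Exponential mechanism [8] | central, pure | $1\pm\gamma$ | $O(n\log n)$ |
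| Expander decomposition [1] | central, approximate | $1\pm\gamma$ | $n^{5/4+o(1)}$ |
| **Theorem 4.1** | **local, pure** | $1\pm\gamma$ | $\lvert X\rvert\operatorname{polylog}n$ |

**Iterative Methods.** Alternating between a private search for errors and an entropic update of a public hypothesis is due to Hardt and Rothblum [12] and Gupta et al. [9]. Private power iteration was analyzed by Hardt and Roth [11] and Hardt and Price [10], with bounds that depend on the coherence of the input. Our shrinking iteration needs no coherence assumption. Decomposing a graph into expanders and recursing on the remaining edges follows Kannan et al. [15] and Spielman and Teng [18]. The latter also use sets that are only contained in a well-connected subgraph, as our cores are. Without privacy, Jambulapati et al. [14] recover Laplacian approximations from polylogarithmically many matrix–vector products.

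## 3 Private Matrix–Vector Products

**Notations.** The vertex set $V$ is public and has size $n\ge2$. The graph $G$ has symmetric weights $w_{uv}$ and no loops. Its Laplacian is defined by $x^\top L_Gx=\sum_{\{u,v\}}w_{uv}(x_u-x_v)^2$, and $\operatorname{cut}_G(X)=\mathbf 1_X^\top L_G\mathbf 1_X$. For a set $F$ of unordered pairs, $A_F$, $\deg_F$ and $w(F)$ are the adjacency matrix, degrees and total weight of $G$ restricted to $F$. Vectors on a subset of $V$ are extended by zero.

**Assumptions.** (1) Weights lie in $[0,U]$ for a public $U\ge1$. Unweighted graphs have $U=1$. (2) Two graphs are adjacent if they differ in one weight, by at most $1$. (3) As is usual for Laplace noise, we allow arithmetic on real numbers.

**Definition 3.1 (Local edge privacy [5, 7]).** In a local protocol, a server interacts with the vertices in rounds. Each vertex answers by applying a randomizer to its own incident weights. The protocol is *$\varepsilon$-LEDP* if its entire transcript is $\varepsilon$-differentially private for adjacent graphs.

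**Definition 3.2 (Spectral approximation).** A graph $H$ with nonnegative weights is a *$(\gamma,\alpha)$-approximation* of $G$ if
$$|x^\top(L_H-L_G)x|\le\gamma\,x^\top L_Gx+\alpha\|x\|_2^2\qquad\text{for all }x\in\mathbb R^V .$$

Our protocol accesses $G$ only through Algorithm 1. Whenever it aborts, it outputs the empty graph.

> **Algorithm 1: Query$(F,x)$**
> 1. If $x\notin[-1,1]^V$, abort. Otherwise publish $F$ and $x$.
> 2. Each vertex $u$ publishes $(A_Fx)_u+\xi_u$, with fresh noise $\xi_u\sim\operatorname{Lap}(b)$.

**Theorem 3.3.** *A protocol that makes at most $Q$ adaptive calls to Algorithm 1, with $b=2Q/\varepsilon$, is $\varepsilon$-LEDP.*

All proofs are in Appendix B.

## 4 Spectral Approximation by Shrinking Power Iterations

**Theorem 4.1 (Main theorem).** *Let $\varepsilon,\gamma,\beta\in(0,1]$. There are $\ell=O(\log\frac{nU}{\gamma\beta})$ and an $\varepsilon$-LEDP protocol that, for every $G$, outputs a $(\gamma,\alpha)$-approximation of $G$ with probability at least $1-\beta$, where*
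$$\alpha=O\!\left(\frac{\ell^{21}}{\varepsilon\gamma^4}\right).$$
*Each vertex publishes $O(\ell^{15}/\gamma^2)$ numbers. The running time is polynomial in $n$, $\ell$ and $1/\gamma$.*

We first collect the constants:
$$\begin{aligned}
&\text{spectral gap and walk length:}&&\lambda=2^{-13}\ell^{-2},\quad t=4\ell/\lambda,\\
&\text{accuracy and threshold:}&&\theta=2^{-28}\gamma\ell^{-4},\quad\tau=1/(2\ell),\\
&\text{numbers of probes and queries:}&&J=\lceil2^{18}\ell^3/\theta^2\rceil,\quad Q=\ell(11\ell^3J+t+4),\\
&\text{noise and degree cutoff:}&&b=2Q/\varepsilon,\quad\nu=b\ell,\quad\Delta=2\nu/(\theta\tau).
\end{aligned}$$
Thus $Q=O(\ell^{15}/\gamma^2)$ and $\Delta=O(\ell^{21}/(\varepsilon\gamma^3))$. We set $\ell=\lceil C_0\ln\frac{nU}{\gamma\beta}\rceil$, with an absolute constant $C_0$ large enough that
$$2^\ell\ge32n^2U,\qquad 6nQe^{-\ell}\le\beta. \tag{1}$$

The protocol runs in $\ell$ stages. A stage starts with a public set $F$ of pairs not yet accounted for, and computes
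$$d_u=\operatorname{Query}(F,\mathbf 1)_u+\nu,\qquad S=\{u:d_u\ge\Delta\}.$$
If the noise values are at most $\nu$ in magnitude, then $\deg_F(u)<\Delta$ for $u\notin S$. Moreover, every $u\in S$ satisfies
$$\deg_F(u)\le d_u\le2\deg_F(u),\qquad \nu\le\tfrac12\theta\tau d_u,\qquad 1\le d_u\le d(S)\le2n^2U, \tag{2}$$
where $d(X)=\sum_{u\in X}d_u$.

Sections 4.1–4.3 describe one stage with $S\neq\emptyset$. Let $A$ be the restriction of $A_F$ to $S\times S$, and let $D=\operatorname{diag}(d_u)_{u\in S}$. We equip $\mathbb R^S$ with the inner product $\langle x,y\rangle_d=x^\top Dy$, and write $\|\cdot\|_d$ for the resulting vector and operator norms.

### 4.1 Certifying a Hypothesis

Given a public symmetric matrix $\tilde A$, we want to test whether the self-adjoint operator
$$T=\theta^{-1}D^{-1}(A-\tilde A)$$
has small norm. Power iteration would do this, but its iterates may leave the cube on which queries are allowed. We therefore delete a coordinate permanently once it becomes large. The operator then changes at every step. The next lemma shows that nested deletions cannot conceal an eigenvalue of the surviving submatrix.

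**Lemma 4.2 (Nested projections).** *Let $T$ be self-adjoint and $S=S_0\supseteq S_1\supseteq\dots\supseteq S_\ell$. Let $\Pi_j$ be the coordinate projection onto $S_j$. Then*
$$\|\Pi_\ell T\,\Pi_{\ell-1}T\cdots\Pi_1T\|_d\ \ge\ \|\Pi_\ell T\Pi_\ell\|_d^{\ell}.$$

To use the lemma with a random starting vector, the deletions must be independent of that vector. Algorithm 2 ensures this by spending a separate group of chains on each deletion step.

> **Algorithm 2: Probe$(\tilde A)$**
> 1. Create $\ell$ groups of $11\ell$ chains. Each chain holds its own vector $x\in\mathbb R^S$, initialized with independent centered Laplace coordinates of standard deviation $\tau$. Set $S_0=S$.
> 2. For $j=1,\dots,\ell$:
>    - For every chain in groups $j,\dots,\ell$, compute $y=\theta^{-1}D^{-1}\big(\operatorname{Query}(F,x)|_S-\tilde Ax\big)$.
>    - Let $S_j$ consist of those $u\in S_{j-1}$ with $|y_u|\le\tau$ in every chain of group $j$.
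>    - Every chain in groups $j+1,\dots,\ell$ sets $x\leftarrow\Pi_jy$.
> 3. Return $S^*=S_\ell$.

**Lemma 4.3 (Certificate).** *Suppose (2) holds, and fix a symmetric $\tilde A$. Algorithm 2 makes at most $11\ell^3$ queries. With probability at least $1-55n\ell^3e^{-\ell}$, it does not abort and*
$$|x^\top(A-\tilde A)y|\le2\theta\|x\|_d\|y\|_d\qquad\text{for all }x,y\text{ supported on }S^*. \tag{3}$$

We call a run of the protocol *regular* if every noise value in Algorithm 1 has magnitude at most $\nu$ and every probe satisfies the conclusion of Lemma 4.3.

### 4.2 Learning from Deleted Vertices

A vertex is deleted only when $\tilde A$ mispredicts its answer to a bounded query. A probe that deletes much of $S$ therefore forces a substantial change in the hypothesis. We measure progress by the negative entropy
$$\Psi(B)=\sum_{u,v\in S}\frac{B_{uv}}{d(S)}\ln\frac{B_{uv}}{d(S)},$$
and put $\zeta=\theta\tau/64$.

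> **Algorithm 3: Learn**
> 1. Let $\mathcal K$ be the set of symmetric nonnegative $S\times S$ matrices $B$ with $\sum_vB_{uv}\le d_u$ for all $u$.
> 2. Repeat at most $J$ times:
>    - Choose $\tilde A\in\mathcal K$ with $\Psi(\tilde A)\le\min_{\mathcal K}\Psi+\zeta^2/8$. Abort if $\mathcal K$ is empty.
>    - Run $S^*\leftarrow\operatorname{Probe}(\tilde A)$. If $d(S\setminus S^*)\le d(S)/32$, return $(\tilde A,S^*)$.
>    - For each query $x$ of this probe, with answer $a$, add to $\mathcal K$ the constraint $\|Bx-a|_S\|_\infty\le\nu$.
> 3. Abort.

**Lemma 4.4 (Termination).** *In a regular run, Algorithm 3 does not abort.*

### 4.3 From Adjacency Matrices to Laplacians

The error in (3) is relative to degrees, whereas Definition 3.2 asks for error relative to the Laplacian. On an expander these are comparable, so the server decomposes $\tilde A$ into expanders. However, a few vertices may be well connected in $\tilde A$ and poorly connected in $G$. We remove them using a random walk in the true graph.

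For $C\subseteq S^*$, let $L_C$ and $\tilde L_C$ be the Laplacians of $A$ and $\tilde A$ restricted to $C\times C$.

> **Algorithm 4: Cores$(\tilde A,S^*)$**
> 1. Starting from $S^*$, split sets by the sweep cut of Lemma A.2, applied to $\tilde A$, until every part $C$ satisfies
> $$x^\top\tilde L_Cx\ge\lambda\|x\|_d^2\quad\text{for all }x\in\mathbb R^C\text{ with }\langle x,\mathbf 1\rangle_d=0. \tag{4}$$
> Call the parts *clusters*. Let $F_{\rm in}$ be the pairs of $F$ that lie inside a cluster.
> 2. Set $\hat c=\operatorname{Query}(F_{\rm in},\mathbf 1)$. For $u$ in a cluster $C$, set $\tilde c_u=\sum_{v\in C}\tilde A_{uv}$. Let $\Gamma=\{u\in S^*:\hat c_u\ge\tilde c_u-\lambda d_u/4\}$.
> 3. Set $\hat h=\mathbf 1_\Gamma$. Repeat $t$ times: obtain $a=\operatorname{Query}(F_{\rm in},\hat h)$, and for all $u\in\Gamma$ set
> $$\hat h_u\leftarrow\operatorname{clip}_{[0,1]}\Big(\hat h_u+\frac{a_u-\hat c_u\hat h_u}{2d_u}\Big).$$
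> 4. For each cluster $C$, return its *core* $Z=\{u\in C:\hat h_u\ge5/8\}$.

For $x\in\mathbb R^V$, let $x^Z$ be the vector supported on $Z$ with entries $x_u-\sum_{v\in Z}d_vx_v/d(Z)$.

**Lemma 4.5 (Cores).** *In a regular run, the total weight in $A$ between different clusters is at most $d(S)/32$. Every cluster $C$ and its core $Z$ satisfy $d(C\setminus Z)\le d(C)/16$ and*
$$\|x^Z\|_d^2\le8t\,x^\top L_Cx\qquad\text{for all }x. \tag{5}$$

### 4.4 The Complete Protocol

The server accumulates a quadratic form $q(x)=x^\top\hat Lx$ and converts it to a graph at the end.

> **Algorithm 5: Private spectral approximation**
> 1. Let $F$ contain all pairs, and set $q=0$.
> 2. Repeat for $\ell$ stages:
>    - Compute $d$ and $S$. If $S$ is empty, set $F=\emptyset$ and go to step 3.
>    - Obtain $\hat e=\operatorname{Query}(F,\mathbf 1_{V\setminus S})$, and add $\sum_{u\in S}\hat e_ux_u^2$ to $q$.
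>    - Run Algorithms 3 and 4. Let $F_{\rm core}$ be the pairs of $F$ that lie inside a core.
>    - Obtain $\hat z=\operatorname{Query}(F_{\rm core},\mathbf 1)$. For each core $Z$, add $\sum_{u\in Z}\hat z_u(x^Z_u)^2-(x^Z)^\top\tilde Ax^Z$ to $q$.
>    - Remove from $F$ the pairs of $F_{\rm core}$ and all pairs with an endpoint outside $S$.
> 3. Output a graph $H$ with weights in $[0,U]$ such that
> $$\pm(\hat L-L_H)\preceq\tfrac\gamma4L_H+\tfrac{12\Delta}{\gamma}I. \tag{6}$$
> Abort if none is found.

*Sketch of proof of Theorem 4.1.* By (3) and (5), edges inside cores are represented with small multiplicative error. An edge with a low-degree endpoint is replaced by a diagonal term, and the additive error is charged to that endpoint. By Lemma 4.5, the remaining edges carry at most half of the weight. After $\ell$ stages, $G$ itself satisfies (6), and any two solutions of (6) approximate each other.

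**Discussion.** The number of queries does not depend on how many large eigenvalues $G$ has. An unsuccessful probe corrects a constant fraction of the rows, measured by $d$, all at once, and $\Psi$ has range $O(\log n)$. Localized eigenvectors only cause deletions, and the affected edges pass to a later stage. We have not optimized the constants or the power of $\ell$, and we make no claim of practical efficiency.

### 4.5 Extension to Clustering

Let $\mathcal L_G=D_G^{-1/2}L_GD_G^{-1/2}$ be the normalized Laplacian, where $D_G$ is the degree matrix. The conductance of a nonempty set $X$ is $\operatorname{cut}_G(X)/\sum_{u\in X}\deg_G(u)$.

**Corollary 4.6.** *Let $H$ be a $(\gamma,\alpha)$-approximation of $G$ with $\gamma\le1/10$.*

*(a) For every $X\subseteq V$,*
$$|\operatorname{cut}_H(X)-\operatorname{cut}_G(X)|\le\gamma\operatorname{cut}_G(X)+\alpha\min\{|X|,n-|X|\}.$$

*(b) If $G$ has minimum degree at least $\alpha/\gamma$, then the conductances of every set in $G$ and $H$ differ by at most $4\gamma$, and $\|\mathcal L_H-\mathcal L_G\|\le12\gamma$.*

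*(c) Suppose in addition that the $k$-th and $(k+1)$-st smallest eigenvalues of $\mathcal L_G$ differ by $g\ge24\gamma$. Then the projections onto the bottom $k$ eigenvectors of $\mathcal L_G$ and of $\mathcal L_H$ differ by at most $24\gamma/g$ in operator norm.*

For an inverse-polylogarithmic gap, the subspace used by spectral clustering is therefore recovered at minimum degree $\operatorname{polylog}(n)/\varepsilon$, for any number $k$ of clusters. Part (a) needs no assumption on $G$. For example, running a $c$-approximation for minimum edge expansion on $H$ gives a set whose edge expansion in $G$ is at most $\big(c(1+\gamma)\mathrm{OPT}+(c+1)\alpha\big)/(1-\gamma)$.

### 4.6 Comparison with Lower Bounds

**Theorem 4.7.** *Let $\varepsilon\le1$ and let $n$ be sufficiently large. Suppose an algorithm outputs a $(1/2,\alpha)$-approximation of every unweighted graph with probability at least $9/10$.*

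*(a) If the algorithm is $\varepsilon$-differentially private, even with a trusted curator, then $\alpha=\Omega(\min\{n,\varepsilon^{-1}\log n\})$.*

*(b) If it is a one-round $\varepsilon$-LEDP protocol, then $\alpha=\Omega(\min\{n,\varepsilon^{-1}\sqrt n\})$.*

Part (a) is a standard packing argument. Part (b) allows arbitrary randomizers and public randomness, and lets both endpoints report on each edge.

## 5 Conclusion

Polylogarithmically many private sums per vertex determine the Laplacian of any graph, up to a small multiplicative error and a polylogarithmic additive error. Local privacy therefore does not confine clustering to graphs of degree $\sqrt n$, provided that interaction is allowed. The optimal power of the logarithm and the optimal number of rounds remain open.

## Appendix A: Preliminaries

**Lemma A.1 (Laplace sums).** *Let $Y$ be a linear combination of independent centered Laplace variables, with variance $s^2>0$. Then $\Pr[|Y|>s/2]\ge3/32$, and $\Pr[|Y|>r]\le4e^{-r/s}$ for all $r\ge0$.*

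*Proof.* Write $Y=\sum_ia_i\xi_i$ with $\xi_i\sim\operatorname{Lap}(1)$, so that $2\sum_ia_i^2=s^2$. Then $\mathbb EY^4=3s^4+12\sum_ia_i^4\le6s^4$. The Paley–Zygmund inequality gives $\Pr[Y^2>s^2/4]\ge(3/4)^2/6=3/32$. Also,
$$\mathbb Ee^{\pm Y/s}=\prod_i(1-a_i^2/s^2)^{-1}\le\Big(1-\sum_ia_i^2/s^2\Big)^{-1}=2 .$$
Markov's inequality gives the tail bound. ∎

**Lemma A.2 (Cheeger's inequality [17]; see also [16, Chapter 13]).** *Let $B$ be a symmetric nonnegative matrix on a set $C$ with $|C|\ge2$. Suppose $\sum_vB_{uv}\le d_u$ for positive weights $d_u$. Let $\lambda_2$ be the minimum of $x^\top L_Bx/\|x\|_d^2$ over nonzero $x$ with $\langle x,\mathbf 1\rangle_d=0$, where $L_B$ is the Laplacian of $B$. A sweep over a minimizer finds a nonempty $X\subsetneq C$ with*
$$\sum_{u\in X,\,v\in C\setminus X}B_{uv}\le\sqrt{2\lambda_2}\,\min\{d(X),d(C\setminus X)\}.$$

This is the usual inequality for the reversible chain that moves from $u$ to $v\ne u$ with probability $B_{uv}/d_u$.

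**Lemma A.3 (Entropy).** *On nonnegative matrices with total sum at most $d(S)$, we have $-\ell\le\Psi\le0$. If $B^*$ minimizes $\Psi$ over a convex set $\mathcal K$ of such matrices, then every $B\in\mathcal K$ satisfies*
$$\Psi(B)-\Psi(B^*)\ge\frac{\|B-B^*\|_1^2}{2\,d(S)^2},$$
*where $\|\cdot\|_1$ is the entrywise norm.*

*Proof.* Put $z=B/d(S)$ and $s=\sum_iz_i\le1$. Jensen's inequality gives $\Psi\ge s\ln(s/n^2)\ge-2\ln n-1$, which is at least $-\ell$ by (1). The Hessian in $z$ satisfies $\sum_ih_i^2/z_i\ge\|h\|_1^2/s\ge\|h\|_1^2$. Hence $\Psi$ is $1$-strongly convex in $z$ for the $\ell_1$ norm, including on the boundary by continuity. The second claim follows from the optimality of $B^*$. ∎

## Appendix B: Proofs

### B.1 Privacy

*Proof of Theorem 3.3.* Changing $w_{uv}$ by at most $1$ changes only coordinates $u$ and $v$ of $A_Fx$, each by at most $1$. Given the preceding transcript, the density of the answer therefore changes by a factor of at most $e^{2/b}$. All decisions of the server, including aborts, depend only on the transcript and its own coins. Multiplying over at most $Q$ queries gives $e^{2Q/b}=e^\varepsilon$. ∎

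### B.2 Shrinking Power Iterations

*Proof of Lemma 4.2.* Let $\rho=\|\Pi_\ell T\Pi_\ell\|_d$, and assume $\rho>0$. Choose a unit vector $v_0$ supported on $S_\ell$ with $\|\Pi_\ell Tv_0\|_d=\rho$. Define
$$v_i=\Pi_{\ell-i}Tv_{i-1},\qquad i=1,\dots,\ell .$$
Since $\Pi_0=I$, the vector $v_\ell$ is the image of $v_0$ under the adjoint of the product in the lemma. Since $S_{\ell-1}\supseteq S_\ell$, we have $\|v_1\|_d\ge\rho$.

For $1\le i<\ell$, the vector $v_{i-1}$ is supported on $S_{\ell-i+1}\subseteq S_{\ell-i-1}$. Therefore
$$\|v_i\|_d^2=\langle Tv_{i-1},v_i\rangle_d=\langle v_{i-1},Tv_i\rangle_d=\langle v_{i-1},v_{i+1}\rangle_d\le\|v_{i-1}\|_d\|v_{i+1}\|_d .$$
By induction, all $v_i$ are nonzero and the ratios $\|v_i\|_d/\|v_{i-1}\|_d$ are nondecreasing. Hence $\|v_\ell\|_d\ge\rho^\ell$. ∎

*Proof of Lemma 4.3.* There are $11\ell^2$ chains, and each makes at most $\ell$ queries.

Consider an ideal probe with the same randomness, in which queries outside the cube are also answered. The real and ideal probes coincide if all ideal queries lie in the cube, so it suffices to analyze the ideal probe. Each chain has its own initial vector and noise vectors, and each step computes $y=Tx+\theta^{-1}D^{-1}\xi$.

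By induction, $S_j$ is determined by the randomness of groups $1,\dots,j$. Condition on groups $1,\dots,j-1$. The step-$j$ vectors $y$ of the remaining chains are then independent and identically distributed. Each coordinate $y_u$ is a linear combination of independent centered Laplace variables. Let $s_{j,u}^2$ be its conditional variance.

*Surviving coordinates have small variance.* If $s_{j,u}>2\tau$, then by Lemma A.1 the vertex $u$ passes the test of group $j$ with probability at most $(29/32)^{11\ell}\le e^{-\ell}$. So, except with probability $n\ell e^{-\ell}$,
$$s_{j,u}\le2\tau\qquad\text{for all }1\le j\le\ell\text{ and }u\in S_j. \tag{7}$$

*Queries stay in the cube.* Condition also on group $j$. This fixes $S_j$ and leaves the step-$j$ law of later chains unchanged. If $u\in S_j$ and $s_{j,u}\le2\tau=1/\ell$, then a later chain has $|y_u|>1$ with probability at most $4e^{-\ell}$. The same bound holds for the coordinates of the initial vectors. Consequently, (7) holds and all queries lie in the cube, except with probability at most
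$$n\ell e^{-\ell}+44n\ell^3e^{-\ell}\le55n\ell^3e^{-\ell}.$$

*The norm bound.* Let $\Phi=\Pi_\ell T\cdots\Pi_1T$. The variance $s_{\ell,u}^2$ is at least the contribution of the initial vector. For $u\in S_\ell$, this contribution is $\tau^2\sum_v\Phi_{uv}^2$. The vectors $e_v/\sqrt{d_v}$ are orthonormal and $d_v\ge1$, so (7) gives
$$4\tau^2d(S)\ge\sum_{u\in S_\ell}d_us_{\ell,u}^2\ge\tau^2\sum_v\|\Phi e_v\|_d^2\ge\tau^2\|\Phi\|_d^2 .$$
By (1) and (2), $\|\Phi\|_d\le2^\ell$. Lemma 4.2 now gives $\|\Pi_\ell T\Pi_\ell\|_d\le2$, which is (3). ∎

*Proof of Lemma 4.4.* In a regular run, $A$ satisfies every constraint. Thus $\mathcal K$ is never empty.

Consider a probe with $d(S\setminus S^*)>d(S)/32$. Let $B^*$ and $B'$ minimize $\Psi$ over $\mathcal K$ before and after the new constraints are added. For each deleted vertex $u$, some query $x\in[-1,1]^S$ had an answer $a$ with $|a_u-(\tilde Ax)_u|>\theta\tau d_u$. On the other hand, $|a_u-(B'x)_u|\le\nu\le\theta\tau d_u/2$. It follows that
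$$\sum_v|B'_{uv}-\tilde A_{uv}|\ge\theta\tau d_u/2 .$$
Summing over the deleted vertices gives $\|B'-\tilde A\|_1\ge\zeta d(S)$.

By Lemma A.3 and the choice of $\tilde A$, we have $\|\tilde A-B^*\|_1\le\zeta d(S)/2$. Hence $\|B'-B^*\|_1\ge\zeta d(S)/2$. Applying the lemma again,
$$\Psi(B')-\Psi(B^*)\ge\zeta^2/8=2^{-17}\theta^2/\ell^2 .$$
The minimum of $\Psi$ stays in $[-\ell,0]$. There are therefore at most $2^{17}\ell^3/\theta^2<J$ such probes. ∎

### B.3 Cores

*Proof of Lemma 4.5.* We repeatedly use $\nu\le\theta d_u$, which follows from (2).

*Step 1: weight between clusters.* Each split cuts $\tilde A$-weight at most $\sqrt{2\lambda}\,d(X)$, where $X$ is the side with fewer vertices. A vertex lies on that side at most $\log_2n\le\ell$ times. So the $\tilde A$-weight between clusters is at most $\sqrt{2\lambda}\,\ell\,d(S)=d(S)/64$.

For a symmetric matrix $B$, the weight between clusters equals
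$$\tfrac12\Big(\mathbf 1_{S^*}^\top B\mathbf 1_{S^*}-\sum_C\mathbf 1_C^\top B\mathbf 1_C\Big).$$
By (3), its values for $A$ and $\tilde A$ differ by at most $2\theta d(S)\le d(S)/64$. This proves the first claim.

*Step 2: the set $\Gamma$.* Fix a cluster $C$. Put $\Gamma_C=\Gamma\cap C$ and $c_u=\sum_{v\in C}A_{uv}$ for $u\in C$. Applying (3) to $\mathbf 1_C$ and the vector $((c_u-\tilde c_u)/d_u)_{u\in C}$ gives
$$\sum_{u\in C}\frac{(c_u-\tilde c_u)^2}{d_u}\le4\theta^2d(C).$$
Every $u\in C\setminus\Gamma$ has $\tilde c_u-c_u>\lambda d_u/4-\nu\ge\lambda d_u/8$. Therefore
$$d(C\setminus\Gamma)\le256\,\theta^2\lambda^{-2}d(C). \tag{8}$$

Every $u\in\Gamma_C$ has $c_u\ge\tilde c_u-(\lambda/4+\theta)d_u$. If $x$ is supported on $\Gamma_C$ and $\langle x,\mathbf 1\rangle_d=0$, then (3) and (4) give
$$x^\top L_Cx=\sum_uc_ux_u^2-x^\top Ax\ \ge\ x^\top\tilde L_Cx-(\lambda/4+3\theta)\|x\|_d^2\ \ge\ \tfrac\lambda2\|x\|_d^2. \tag{9}$$

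*Step 3: survival probabilities.* On $\mathbb R^C$, let $W=I-\frac12D^{-1}L_C$. Since $c_u\le d_u$, this matrix is stochastic and reversible with respect to $d$, and its spectrum lies in $[0,1]$. Let $K=\Pi W\Pi$, where $\Pi$ projects onto $\Gamma_C$, and let $h=K^t\mathbf 1$. Then $h_u$ is the probability that the walk $W$ started at $u$ stays in $\Gamma$ at all times $0,\dots,t$. By stationarity and (8),
$$\sum_{u\in C}d_u(1-h_u)\le(t+1)\,d(C\setminus\Gamma)\le512\,t\theta^2\lambda^{-2}d(C)\le d(C)/64 .$$

Before clipping, each update in Algorithm 4 applies $K$ with an error of at most $\nu/d_u\le\theta$ in coordinate $u$. Both $K$ and clipping are nonexpansive in $\ell_\infty$, and the exact iterates lie in $[0,1]^C$. Hence $|\hat h_u-h_u|\le t\theta\le1/8$.

It follows that $h\ge1/2$ on $Z$ and $h<3/4$ on $C\setminus Z$. The preceding display then gives $d(C\setminus Z)\le d(C)/16$.

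*Step 4: the walk mixes on the core.* View $K$ as an operator on $\mathbb R^{\Gamma_C}$. By (9) and the Courant–Fischer theorem, all its eigenvalues except the largest lie in $[0,1-\lambda/4]$. Let $\mu\le1$ be the largest eigenvalue, with eigenvector $\psi$ satisfying $\|\psi\|_d=1$ and $\langle\psi,\mathbf 1\rangle_d\ge0$. Put $f=\mu^{t/2}\psi$.

After its top component is removed, $K^t$ has norm at most $e^{-\lambda t/4}=e^{-\ell}$. By (1) and (2), all $u,v\in\Gamma_C$ satisfy
$$\Big|\frac{K^t(u,v)}{d_v}-f_uf_v\Big|\le\frac{e^{-\ell}}{\sqrt{d_ud_v}}\le\frac1{16\,d(C)}. \tag{10}$$
Multiplying by $d_v$ and summing over $v$ gives $h_u\le f_u\langle f,\mathbf 1\rangle_d+1/16$. Also $0\le\langle f,\mathbf 1\rangle_d\le\sqrt{d(C)}$. Thus every $u\in Z$ has $f_u\ge7/(16\sqrt{d(C)})$. Substituting into (10), for $u,v\in Z$ we obtain
$$W^t(u,v)\ge K^t(u,v)\ge\Big(\frac{49}{256}-\frac1{16}\Big)\frac{d_v}{d(C)}\ge\frac{d_v}{8\,d(C)} .$$

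*Step 5: conclusion.* Since $1-r^t\le t(1-r)$ for $r\in[0,1]$, every $x\in\mathbb R^C$ satisfies
$$\begin{aligned}
\frac t2\,x^\top L_Cx&\ge\langle x,(I-W^t)x\rangle_d=\frac12\sum_{u,v\in C}d_uW^t(u,v)(x_u-x_v)^2\\
&\ge\frac1{16\,d(C)}\sum_{u,v\in Z}d_ud_v(x_u-x_v)^2=\frac{d(Z)}{8\,d(C)}\|x^Z\|_d^2 .
\end{aligned}$$
As $d(Z)\ge d(C)/2$, this proves (5). ∎

### B.4 The Main Theorem

*Proof of Theorem 4.1.* A stage makes at most $11\ell^3J+t+4$ queries, so Theorem 3.3 gives privacy.

The probability that some noise value exceeds $\nu$ in magnitude is at most $nQe^{-\ell}$. Apply Lemma 4.3, conditionally on the past, to each probe that starts with (2) in force. There are at most $\ell J$ probes, so their failure probabilities sum to at most $5nQe^{-\ell}$. By (1), the run is regular with probability at least $1-\beta$. Assume this from now on. By Lemmas 4.3 and 4.4, no stage aborts.

*The residual weight halves.* A pair that remains in $F$ after a stage has both endpoints in $S$. Either one endpoint lies outside all cores, or the pair joins different clusters. By the stopping rule of Algorithm 3 and Lemma 4.5, the remaining weight is at most
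$$\Big(\frac1{32}+\frac1{16}+\frac1{32}\Big)d(S)=\frac{d(S)}8\le\frac{w(F)}2,$$
where the last step uses (2). After $\ell$ stages the remaining weight is at most $1$. These final edges contribute at most $2\|x\|_2^2$ to $x^\top L_Gx$.

*Edges inside cores.* Let $z_u=\sum_{v\in Z}A_{uv}$. The true contribution of a core $Z$ is
$$x^\top L_Zx=(x^Z)^\top L_Zx^Z=\sum_{u\in Z}z_u(x^Z_u)^2-(x^Z)^\top Ax^Z .$$
By (3) and $|\hat z_u-z_u|\le\theta d_u$, this differs from the term added to $q$ by at most $3\theta\|x^Z\|_d^2$. By (5), that error is at most $24\theta t\,x^\top L_Cx$. The clusters of a stage are disjoint. Summing over clusters and stages, the total error is at most
$$24\theta t\ell\,x^\top L_Gx\le\tfrac\gamma8\,x^\top L_Gx .$$

*Edges with an endpoint outside $S$.* If $u\in S$ and $v\notin S$, the protocol replaces $w_{uv}(x_u-x_v)^2$ by $w_{uv}x_u^2$, apart from noise. We have
$$|x_u^2-(x_u-x_v)^2|=|2(x_u-x_v)x_v+x_v^2|\le\tfrac\gamma8(x_u-x_v)^2+\tfrac9\gamma x_v^2 .$$
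If both endpoints lie outside $S$, the edge is omitted, and $(x_u-x_v)^2\le2x_u^2+2x_v^2$.

The first time a vertex $v$ lies outside $S$, it has $\deg_F(v)<\Delta$, and all its pairs are then removed. Over all stages, the coefficient charged to $x_v^2$ is therefore at most $9\Delta/\gamma$. Each edge is removed only once, so the multiplicative terms sum to at most $\frac\gamma8x^\top L_Gx$. The noise in $\hat e$ adds at most $\ell\nu\|x\|_2^2$.

*Combining the errors.* Since $\ell\nu+2\le2\Delta$, we obtain
$$\pm(\hat L-L_G)\preceq\tfrac\gamma4L_G+\tfrac{11\Delta}\gamma I .$$
Thus $G$ satisfies (6) with slack at least $I$. For any solution $H$ of (6),
$$(1-\tfrac\gamma4)L_H\preceq(1+\tfrac\gamma4)L_G+\tfrac{24\Delta}\gamma I,$$
and the same holds with $G$ and $H$ exchanged. Hence $H$ is a $(\gamma,32\Delta/\gamma)$-approximation of $G$, which gives the stated $\alpha$.

*Running time.* Algorithm 3 minimizes entropy over an explicit polytope to inverse-polynomial accuracy. Algorithm 4 uses eigenvectors and sweep cuts. Condition (6) is a bounded semidefinite feasibility problem. Because of the slack, its feasible set contains a box of side $\Omega(1/n)$, so the ellipsoid method solves it in polynomial time. ∎

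### B.5 Clustering

*Proof of Corollary 4.6.* For (a), apply Definition 3.2 to $\mathbf 1_X$ and to $\mathbf 1_{V\setminus X}$.

For (b), applying (a) to single vertices shows that every degree changes by a factor in $[1-2\gamma,1+2\gamma]$. The same then holds for the volume of every set $X$. The cut of $X$ changes by at most $2\gamma$ times its volume in $G$. Since conductances are at most $1$, they change by at most $4\gamma$.

Let $M=D_G^{-1/2}L_HD_G^{-1/2}$. Definition 3.2 gives $\|M-\mathcal L_G\|\le3\gamma$. Also $M=R\mathcal L_HR$ for the diagonal matrix $R=(D_HD_G^{-1})^{1/2}$, which satisfies $\|R-I\|\le2\gamma$ and $\|R\|\le1.1$. Since $\|\mathcal L_H\|\le2$, we get $\|M-\mathcal L_H\|\le9\gamma$. The triangle inequality completes (b).

For (c), Weyl's inequality separates the bottom $k$ eigenvalues of $\mathcal L_G$ from the top $n-k$ eigenvalues of $\mathcal L_H$ by at least $g-12\gamma\ge g/2$. The Davis–Kahan theorem [2, Section VII.3] bounds the distance between the projections by $12\gamma/(g/2)$. ∎

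### B.6 Lower Bounds

*Proof of Theorem 4.7(a).* Let $k=\lfloor\min\{n/2,\ln n/(2\varepsilon)\}\rfloor$. Fix $k$ leaves and $\lfloor n/2\rfloor$ other vertices, called centers. Let $G_i$ be the star joining center $i$ to the leaves.

Suppose $\alpha<k/4$. In any $(1/2,\alpha)$-approximation of $G_i$, the vertex $i$ is the only center of degree greater than $k/4$. These events are disjoint for different $i$. By group privacy, each has probability at least $0.9e^{-\varepsilon k}\ge0.9/\sqrt n$ when the input is the empty graph. For large $n$ their probabilities sum to more than $1$, a contradiction. ∎

*Proof of Theorem 4.7(b).* Let $N=\lfloor n/3\rfloor$ and $k=\lfloor c\min\{N,\sqrt N/\varepsilon\}\rfloor$, for a small absolute constant $c\le1/2$.

*The distribution.* Use $2N$ anchors $(i,\pm1)$ with $i\in[N]$, and $N$ leaves. Any other vertices are isolated. Draw $\sigma\in\{\pm1\}^N$ uniformly. Independently, each leaf $v$ draws a uniform sign $s_v$ and a uniform list of $k$ distinct indices $i_1,\dots,i_k$. It is joined to the anchors $(i_j,s_v\sigma_{i_j})$.

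*One round hides each sign.* Fix the public randomness and a leaf $v$. Pass from $s_v=-1$ to $s_v=+1$ by switching the $k$ edges of $v$ one at a time.

For one such switch, condition on $\sigma$ and on the graph $G_0$ formed by all other edges. The index of the switched edge is uniform on the set $I$ of indices unused by $v$, where $|I|\ge N/2$. Under $G_0$, the messages are independent. Adding the edge between $v$ and an anchor $a$ multiplies the density of the transcript by $\rho_ar_a$. Here $\rho_a$ is the likelihood ratio of the message of $v$, and $r_a$ is that of the message of $a$. Each ratio has mean $1$ and lies in $[e^{-\varepsilon},e^\varepsilon]$.

Relative to the law under $G_0$, the densities after and before the switch differ by $X_1+X_2$, where
$$X_1=\frac1{|I|}\sum_{i\in I}\sigma_i\big(\rho_{(i,1)}-\rho_{(i,-1)}\big),\qquad X_2=\frac1{|I|}\sum_{i\in I}\sum_{s=\pm1}s\,\sigma_i\,\rho_{(i,s)}\big(r_{(i,s)}-1\big).$$

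Given $\sigma$, $G_0$ and the message of $v$, the summands of $X_2$ are independent, centered and of size $O(\varepsilon)$. Hence $\mathbb EX_2^2=O(\varepsilon^2/N)$.

The set $I$ and the ratios $\rho_a$ are determined by the other $k-1$ neighbors of $v$ and its message under $G_0$. Given only these, the signs $(\sigma_i)_{i\in I}$ are independent and uniform. Averaging over $\sigma$ and $G_0$ therefore gives $\mathbb EX_1^2=O(\varepsilon^2/N)$.

Each switch thus changes the joint law of $\sigma$ and the transcript by $O(\varepsilon/\sqrt N)$ in total variation. For small $c$, all $k$ switches together change it by at most $1/5$. Any estimate of $s_v$ from $\sigma$ and the transcript therefore errs with probability at least $2/5$.

*An approximation reveals most signs.* For a sign vector $\hat s$, let
$$X(\hat s)=\{(i,\sigma_i):i\in[N]\}\cup\{v:\hat s_v=1\}.$$
Its cut in $G$ equals $k$ times the number of incorrect signs. Given $\sigma$ and $H$, choose $\hat s$ to minimize $\operatorname{cut}_H(X(\hat s))$.

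If $H$ is a $(1/2,\alpha)$-approximation, the true signs give a cut of at most $\alpha n$ in $H$. Hence $\operatorname{cut}_G(X(\hat s))\le4\alpha n\le16\alpha N$. If $\alpha\le k/160$, then at most $N/10$ signs are incorrect, with probability at least $9/10$. The expected fraction of incorrect signs is then at most $1/5$, contradicting the bound of $2/5$ above. ∎
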